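# On the unavoidable conservativeness of two-sample rank tests for data with arbitrarily missing values

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that two samples of continuous data have total size $N$, with $a$ values missing from the first and $b$ from the second. We consider all nonrandomised rank tests that have level $\alpha$ under every missingness mechanism, including mechanisms that depend on the whole data set. For $\alpha\le 1/2$ and all sample sizes, such a test has Type I error at most $\alpha\exp\{-2(1-\alpha)ab/N\}$ when the data are in fact missing completely at random. If the missing proportions tend to zero and $ab/N$ stays away from zero, the smallest possible loss is asymptotically $2(ab/N)^{1/2}$ standard errors, and a quantile test attains it. For equal missing proportions, the loss of the one-sided worst-case Wilcoxon–Mann–Whitney test can then be divided by $\sqrt3$ and by no more. We also find the exact exponent of the largest Type I error when the missing proportions are fixed, positive and sum to less than one. The proofs rest on new isoperimetric inequalities for subsequences of binary words.

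## 1 Introduction

When nothing is known about why observations are missing, a safe course is to reject a hypothesis only if every completion of the data would reject it. Zeng et al. (2024) carry this out for the Wilcoxon–Mann–Whitney test. They observe that their test is conservative when data are missing completely at random. In their Table 1, with $10\%$ of the values missing, every null rejection rate is $0.00$ at nominal level $0.05$. This could be a weakness of the rank sum, or it could be forced by the guarantee itself.

In this work we determine how much of it is forced. The answer depends on the *product* of the numbers $a$ and $b$ of values missing from the two samples. Consider a nonrandomised rank test, of any form, that is valid under every mechanism. We show that its Type I error under completely random missingness is exponentially small in $ab/N$. If the missing proportions tend to zero and $ab/N$ stays away from zero, the test gives up at least $\{2+o(1)\}(ab/N)^{1/2}$ standard errors, whatever the ratio of the sample sizes. The constant $2$ is best possible.

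Worst-case analysis of missing outcomes has a long history (Horowitz and Manski, 2000), and has recently been applied to independence tests (Zeng et al., 2025) and randomisation tests (Li et al., 2025). The behaviour of particular rank tests under contamination was studied by Rieder (1981). Lower bounds for all procedures have concerned minimax risk, under contamination (Huber, 1965; Acharya et al., 2021) or nonignorable missingness (Ma et al., 2024, 2026). Arguments of that kind cannot give our results, because they apply equally to the test that ignores the data and rejects with probability $\alpha$. We know of no earlier bound on the conservativeness of all valid rank tests.

A second line of research concerns shadows of sets of words. Danh and Daykin (1997) and Ahlswede and Cai (1997) solved the extremal problems for binary words when either letter may be deleted or inserted freely; see Shaw (2025) for larger alphabets. The results of Macaulay (1927) and Räty (2019) apply when only one of the letters is inserted or deleted. Missing data lead to a different problem, in which the number of insertions of each letter is prescribed. To our knowledge, the inequalities we prove for it are new.

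Our inductions are in the style of Talagrand (1995) and Bobkov (1997). The treatment of fixed proportions combines a coupling in the manner of Marton (1986) with the blowing-up idea of Ahlswede et al. (1976).

Section 3 gives the main results, and Section 4 treats other kinds of test and the case where one sample is complete. The longer proofs are in the Supplementary Material.

## 2 Background

### 2.1 Rank tests as sets of words

Let $X$ and $Y$ be samples of sizes $n$ and $m$. Under the null hypothesis, all $N=n+m$ values are independent with a common continuous distribution. We observe subsets $X'$ and $Y'$ of sizes $n'=n-a$ and $m'=m-b$. Write
$$N'=n'+m',\qquad g=ab/N,$$
and let $\Phi$ be the standard normal distribution function.

Let $\mathcal W(n,m)$ be the set of words with $n$ letters $\mathsf x$ and $m$ letters $\mathsf y$. We use $\mu$ for the uniform probability measure on any such set. Sorting the pooled values and recording their labels gives a *complete word* in $\mathcal W(n,m)$, which is uniform under the null hypothesis. The observed values give an *observed word* in $\mathcal W(n',m')$.

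A *rank test* is a set $A\subseteq\mathcal W(n',m')$, and it rejects when the observed word lies in $A$. Tests are nonrandomised unless we say otherwise.

### 2.2 Validity under arbitrary missingness

A *mechanism* is any rule, possibly random and depending on all the data, that removes $a$ values from $X$ and $b$ from $Y$. A test is *valid at level $\alpha$* if its null rejection probability is at most $\alpha$ under every mechanism. The method of Zeng et al. (2024) has this property when exact critical values are used. Our bounds do not apply to the weaker requirement of validity when values go missing independently of one another.

Let $A^{a,b}\subseteq\mathcal W(n'+a,m'+b)$ consist of the words that contain a member of $A$ as a subsequence, not necessarily in consecutive positions.

**Lemma 2.1.** A rank test $A$ is valid at level $\alpha$ if and only if $\mu(A^{a,b})\le\alpha$. When data are missing completely at random, its Type I error is $\mu(A)$. In particular, $\mu(A)\le\mu(A^{a,b})$.

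*Proof.* Rejection requires the complete word to lie in $A^{a,b}$, and whenever it does, a mechanism can leave a member of $A$. Completely random removal leaves a uniform observed word. ∎

We call $\mu(A)$ the *actual size* of the test. The quantity studied below is
$$\alpha^*(\alpha)=\max\{\mu(A):\mu(A^{a,b})\le\alpha\}.$$

### 2.3 Quantile tests

For $1\le i\le n'$ and $b<j\le m$, the *quantile test* $A_{ij}$ rejects when $X'_{(i)}<Y'_{(j-b)}$, where subscripts in parentheses denote order statistics. Under any mechanism, $X_{(i)}\le X'_{(i)}$ and $Y'_{(j-b)}\le Y_{(j)}$. The test is therefore valid provided that, under the null hypothesis,
$$\mathrm{pr}(X_{(i)}<Y_{(j)})\le\alpha. \tag{1}$$
These are worst-case versions of the classical median and precedence tests (Mathisen, 1943; Nelson, 1963).

## 3 Main results

### 3.1 Isoperimetric inequalities for subsequences

The first inequality holds for all sample sizes. Define
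$$Q(N,a,b)=\frac{(N-a)!\,(N-b)!}{N!\,(N-a-b)!}=\prod_{k=0}^{b-1}\Big(1-\frac a{N-k}\Big)\le e^{-g}.$$

**Theorem 3.1.** For every $A\subseteq\mathcal W(n',m')$, all $a,b\ge0$ and every $\theta\in(0,1/2]$,
$$\Big\{\frac{\mu(A)}{\theta}\Big\}^{\theta}\Big\{\frac{1-\mu(A^{a,b})}{1-\theta}\Big\}^{1-\theta}\le Q(N,a,b)^{2\theta(1-\theta)}.$$

Taking $\theta=1/2$ gives
$$\mu(A)\{1-\mu(A^{a,b})\}\le e^{-g}/4. \tag{2}$$

The second inequality gives a Gaussian profile when the missing proportions are small. It places no restriction on $n/m$ or $a/b$.

**Theorem 3.2.** For every $\gamma\in(0,2)$ and $\eta\in(0,1/4)$ there is $\varepsilon_0>0$ with the following property. If $a/n+b/m\le\varepsilon_0$ and $\mu(A)>\eta$, then
$$\mu(A^{a,b})\ge\Phi\big[\Phi^{-1}\{\mu(A)-\eta\}+\gamma g^{1/2}\big]-2\eta .$$

Theorem 3.7 below shows that this fails for every $\gamma>2$. Both inequalities are proved in Section S1.

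### 3.2 Type I error and $p$-values of valid tests

**Theorem 3.3.** For $0<\alpha\le1/2$ and all $n,m,a,b$,
$$\alpha^*(\alpha)\le\alpha\,Q(N,a,b)^{2(1-\alpha)}\le\alpha\exp\{-2(1-\alpha)ab/N\}.$$

*Proof.* Take $\theta=\alpha$ in Theorem 3.1. For a valid test, the second factor on the left is at least one. ∎

**Example 3.4.** Let $n=m=1000$ and $\alpha=0.05$, with $10\%$ of each sample missing. Then $g=5$, and every valid rank test has actual size below $3.8\times10^{-6}$.

The bound also applies to each individual data set. Call a positive function $p$ of the observed word a *valid $p$-value* if $\{p\le\alpha\}$ is valid at level $\alpha$ for every $\alpha$. An analyst who ordered the data sets in the same way, but ignored the missing values, would report the permutation $p$-value $p_0(u)=\mu\{u':p(u')\le p(u)\}$.

**Corollary 3.5.** For every valid $p$-value and every observed word, $p_0\le\alpha^*(p)$. In particular, if $p\le1/2$, then
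$$p\ge p_0\exp\{2(1-p)ab/N\}.$$

*Proof.* The set $\{u':p(u')\le p(u)\}$ is valid at level $p(u)$. ∎

**Remark 3.6.** A small actual size limits power. Suppose that the samples come from $\mathrm N(0,1)$ and $\mathrm N(\Delta,1)$, with data missing completely at random. Apply the Neyman–Pearson lemma with both samples distributed as $\mathrm N(m'\Delta/N',1)$ under the null hypothesis. It shows that every valid rank test has power at most
$$\Phi\big[\Phi^{-1}\{\alpha^*(\alpha)\}+|\Delta|(n'm'/N')^{1/2}\big].$$

### 3.3 The smallest attainable loss

A test of level $\alpha$ and actual size $v$ has, in effect, raised its critical value by $\Phi^{-1}(\alpha)-\Phi^{-1}(v)$ standard errors. We call this its *loss*. Write $s=a/n$ and $t=b/m$.

**Theorem 3.7.** Fix $\alpha\in(0,1)$. If $s,t\to0$ and $ab/N$ is bounded away from zero, then
$$\Phi^{-1}(\alpha)-\Phi^{-1}\{\alpha^*(\alpha)\}=\{2+o(1)\}\,(ab/N)^{1/2}.$$
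This loss is attained asymptotically by the quantile test with $j=\lceil mt/(s+t)\rceil$ and with $i$ the smallest integer satisfying (1).

For $s=t$, the extremal test is the median test.

**Remark 3.8.** The one-sided test of Zeng et al. (2024) rejects when the Wilcoxon–Mann–Whitney statistic of the observed data exceeds $nm/2+z\sigma_{n,m}$. Here $z=\Phi^{-1}(1-\alpha)$ and $\sigma_{n,m}^2=nm(n+m+1)/12$. In the setting of Theorem 3.7, its standardised critical value exceeds $z$ by
$$\frac{nm-n'm'}{2\sigma_{n',m'}}+z\Big(\frac{\sigma_{n,m}}{\sigma_{n',m'}}-1\Big)\ \sim\ \sqrt3\;\frac{s+t}{2(st)^{1/2}}\times2(ab/N)^{1/2}.$$
The avoidable factor is thus $\sqrt3$ when $s=t$, and it is larger otherwise. A smaller loss need not mean greater power against a given alternative, since power also depends on the efficiency of the statistic.

We now turn to fixed missing proportions. For a nonnegative $2\times2$ table $T$, with $+$ denoting summation over an index and $0\log0=0$, let
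$$I(T)=\sum_{k,l}T_{kl}\log\frac{T_{kl}T_{++}}{T_{k+}T_{+l}}.$$

**Theorem 3.9.** Fix $\alpha\in(0,1)$. Let $N\to\infty$ with $n/N\to\pi\in(0,1)$, $a/n\to s$ and $b/m\to t$, where $s,t>0$ and $s+t<1$. Then
$$-\frac1N\log\alpha^*(\alpha)\to\min_{t\le\tau\le1-s}I(T^\tau),\qquad 
T^\tau=\begin{pmatrix}\pi\tau&\pi(1-\tau-s)\\(1-\pi)(\tau-t)&(1-\pi)(1-\tau)\end{pmatrix}.$$
The limit is unchanged if only quantile tests are allowed.

**Example 3.10.** Let $\pi=1/2$ and $s=t$. By convexity and symmetry, the minimum is at $\tau=1/2$. Its value is
$$(1-s)\Big\{\log2-H\Big(\frac1{2-2s}\Big)\Big\},\qquad H(r)=-r\log r-(1-r)\log(1-r).$$
The exponent is finite for every $s<1/2$. By contrast, the test of Zeng et al. (2024) never rejects once $s>1-2^{-1/2}\approx0.293$.

Theorems 3.7 and 3.9 are proved in Section S2.

## 4 Additional results

### 4.1 Missing values in only one sample

When $b=0$, Theorem 3.3 forces no loss, and there is indeed no exponential decay. This case is a translation of the theorem of Macaulay (1927), and we include it for comparison. Order words lexicographically, with $\mathsf x$ before $\mathsf y$.

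**Proposition 4.1.** Let $b=0$ and $m\ge1$. Then $\alpha^*(\alpha)$ is attained by an initial lexicographic segment. If $1\le k\le n'$ and $\alpha=\binom nk/\binom Nk$, then $\alpha^*(\alpha)=\binom{n'}k/\binom{N'}k$.

For instance, let $k=5$ and $n=m\to\infty$, with half of $X$ missing. The level tends to $1/32$ and the best actual size tends to $1/243$. If a fixed positive proportion of $Y$ is also missing, however small, the best actual size tends to zero exponentially in $N$.

### 4.2 Other kinds of test

Using the numerical values of the observations cannot improve on $\alpha^*$ uniformly over null distributions. The proof adapts the Ramsey reduction of Diakonikolas et al. (2015).

**Proposition 4.2.** Consider a nonrandomised Borel test based on the sets $X'$ and $Y'$ that is valid at level $\alpha$ for every absolutely continuous null distribution. For each $\varepsilon>0$, there is such a distribution under which its Type I error, with data missing completely at random, is at most $\alpha^*(\alpha)+\varepsilon$.

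Both propositions are proved in Section S3.

**Remark 4.3.** A randomised rank test can have actual size $\alpha$, by ignoring the data, but it can do little more. Let $\phi(u)$ be the rejection probability of a valid randomised rank test, and let $\beta>\alpha$. Markov's inequality, applied to the maximum of $\phi$ over subsequences of the complete word, shows that $\{\phi>\beta\}$ is valid at level $\alpha/\beta$. Hence (2) gives
$$\mu(\phi>\beta)\le\frac{e^{-g}}{4(1-\alpha/\beta)}.$$

## 5 Application to clinical trial data

Zeng et al. (2024, Tables 2 and 3) compare several doses of finerenone with a placebo group of $n=94$ patients, of whom $a=4$ have missing outcomes. Table 1 converts their one-sided $p$-values for the three largest doses into normal scores.

*Table 1. Reported losses and the asymptotic minimum.*

| Dose | $m$ | $b$ | Score, ignoring missing | Score, worst case | Difference | $2(ab/N)^{1/2}$ |
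|---|---|---|---|---|---|---|
| 10 mg | 98 | 9 | 3.36 | 1.46 | 1.90 | 0.87 |
| 15 mg | 125 | 11 | 4.33 | 2.29 | 2.04 | 0.90 |
| 20 mg | 119 | 7 | 5.28 | 3.63 | 1.65 | 0.73 |

Theorem 3.7 is asymptotic, so with $a=4$ the last column is only a guide. It suggests that somewhat under half of each reported loss is forced by the guarantee, and that the remainder is due to the choice of the rank sum.

---

# Supplementary Material

## S1 Proofs of results in Section 3.1

### S1.1 Conditioning on the first letter

For a set of words $B$, write $B_{\mathsf x}=\{u:\mathsf xu\in B\}$, and define $B_{\mathsf y}$ likewise. Suppose that $n',m',a,b\ge1$, and let $B=A^{a,b}$. The first letter of a word can be either kept or deleted, so
$$N\mu(B)=n\mu(B_{\mathsf x})+m\mu(B_{\mathsf y}),\qquad B_{\mathsf x}\supseteq(A_{\mathsf x})^{a,b},\qquad B_{\mathsf y}\supseteq(A_{\mathsf y})^{a,b}\cup A^{a,b-1}. \tag{S1}$$
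Put $v=\mu(A)$, $v_{\mathsf x}=\mu(A_{\mathsf x})$ and $v_{\mathsf y}=\mu(A_{\mathsf y})$. Then $N'v=n'v_{\mathsf x}+m'v_{\mathsf y}$. The statements proved below are symmetric in the two samples, so we may assume that $v_{\mathsf x}\ge v\ge v_{\mathsf y}$.

### S1.2 Proof of Theorem 3.1

Let $\kappa=\theta/(1-\theta)\le1$, $c=2\theta=2\kappa/(1+\kappa)\le1$ and $C=\theta^\kappa(1-\theta)$. The claim is equivalent to
$$v^\kappa\{1-\mu(B)\}\le C\,Q(N,a,b)^c. \tag{S2}$$
We use induction on $N$.

If $v\in\{0,1\}$, the left side vanishes. This covers the case $n'm'=0$. If $ab=0$, then $Q=1$, and Lemma 2.1 bounds the left side by $v^\kappa(1-v)\le C$.

In the remaining case, put $p=n'/N'$, $\lambda=a/N'$ and $\nu=b/N'$. The definition of $Q$ gives
$$\frac{Q(N-1,a,b-1)}{Q(N-1,a,b)}=1+\lambda,\qquad \frac{Q(N,a,b)}{Q(N-1,a,b)}=R:=\frac{(1+\lambda)(1+\nu)}{1+\lambda+\nu}\ge1.$$
Let $\xi=v_{\mathsf y}/v\in[0,1]$, so that $v_{\mathsf x}/v=\zeta(\xi):=\{1-(1-p)\xi\}/p$. By (S1) and the induction hypothesis, the left side of (S2) is at most $C\,Q(N-1,a,b)^cf(\xi)$, where
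$$f(\xi)=\frac{(p+\lambda)\,\zeta(\xi)^{-\kappa}+(1-p+\nu)\min\{\xi^{-\kappa},(1+\lambda)^c\}}{1+\lambda+\nu}$$
and $0^{-\kappa}=\infty$. It suffices to show that $f\le R^c$ on $[0,1]$.

Define $D>0$ by $1+D=(1+\lambda)^{2/(1+\kappa)}$. The two terms in the minimum agree at $\xi_0=1/(1+D)$. The function $f$ is increasing on $[0,\xi_0]$ and convex on $[\xi_0,1]$, and $f(1)=1\le R^c$. Only $\xi_0$ therefore needs to be checked. Since $\zeta(\xi_0)/\xi_0=1+D/p$,
$$f(\xi_0)=\frac{(1+\lambda)^c\{h(p)+1+\nu\}}{1+\lambda+\nu},\qquad h(r)=(r+\lambda)(1+D/r)^{-\kappa}-r.$$

We claim that $h$ is nondecreasing on $(0,1]$. Writing $e^{2w}=1+D/r$, we have
$$h'(r)=e^{-2\kappa w}\{1+\kappa(1+\lambda/r)(1-e^{-2w})\}-1.$$
The function $x\mapsto(1+x)^{(1+\kappa)/2}-1$ is concave, vanishes at $0$ and equals $\lambda$ at $D$. Its value at $D/r\ge D$ is thus at most $\lambda/r$, which says that $1+\lambda/r\ge e^{(1+\kappa)w}$. As $\kappa\le1$, it follows that
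$$h'(r)\ge2e^{-\kappa w}\{\kappa\sinh w-\sinh(\kappa w)\}\ge0.$$

Hence $h(p)+1\le h(1)+1=(1+\lambda)^{1-c}$. Hölder's inequality gives
$$(1+\lambda)^{1-c}+\nu=1^c(1+\lambda)^{1-c}+\nu^c\nu^{1-c}\le(1+\nu)^c(1+\lambda+\nu)^{1-c}.$$
Therefore $f(\xi_0)\le R^c$. ∎

### S1.3 Proof of Theorem 3.2

Define
$$\Psi(v,g)=\Phi\{\Phi^{-1}(v-\eta)+\gamma g^{1/2}\}\qquad(\eta<v<1+\eta),$$
and put $\Psi(v,g)=0$ for $v\le\eta$. On $(\eta,1+\eta)\times(0,\infty)$ the function is smooth, and differentiation gives
$$\Psi_v>0,\qquad\Psi_g>0,\qquad\Psi_g\Psi_{vv}=-\tfrac12\gamma^2\Psi_v^2. \tag{S3}$$
In particular, $\Psi$ is concave in $v$ on this set.

Let $\Lambda=a/(n+1)+b/(m+1)$. We find $\delta,\varepsilon\in(0,1/2)$, depending only on $\gamma$ and $\eta$, such that
$$\mu(A^{a,b})\ge\Psi(v,g)-\eta-(\Lambda/\varepsilon)^\delta \tag{S4}$$
for every $A$ and all $n',m',a,b\ge0$ with $N\ge1$. The theorem then follows with $\varepsilon_0=\varepsilon\eta^{1/\delta}$. We prove (S4) by induction on $N$.

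**Step 1: easy cases.** Inequality (S4) holds in each of the following cases.

- If $\Lambda\ge\varepsilon$ or $\Psi(v,g)\le\eta$, its right side is not positive.
- If $g\le\eta^2$, then $\Psi(v,g)\le v\le\mu(A^{a,b})$, because $\Phi'<1/2$. This includes $N=1$.
- If $v>\eta$ and $g\ge2\log(1/\eta)$, then (2) gives $\mu(A^{a,b})\ge1-\eta$.

We may therefore assume that $\Lambda<\varepsilon$ and that $(v,g)$ lies in
$$\mathcal K=\{(v,g):0\le v\le1,\ \eta^2\le g\le2\log(1/\eta),\ \Psi(v,g)\ge\eta\}.$$
This is a compact subset of $(\eta,1+\eta)\times(0,\infty)$. Set
$$c_0=(1-\gamma^2/4)\min_{\mathcal K}g\Psi_g>0,\qquad\delta=\min(1/4,\,c_0/8).$$

Below, $o(1)$ denotes a quantity that tends to zero with $\varepsilon$, uniformly over the remaining cases. Implied constants depend only on $\gamma$ and $\eta$. Derivatives written without arguments are evaluated at $(v,g)$.

Since $g>0$, we have $a,b\ge1$. Thus $a/n$, $b/m$ and $1/N$ are $o(1)$, and $n',m'\ge1$. Put $\rho=am/(bn)$. Then
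$$\frac1b=\frac a{gN}=o(1),\qquad\frac1{b\rho}=\frac nN\cdot\frac bm\cdot\frac1g=o(1). \tag{S5}$$

**Step 2: the induction step.** Write $v_{\mathsf y}=v-d$ and $v_{\mathsf x}=v+m'd/n'$, where $d\ge0$. Put
$$g^+=\frac{ab}{N-1},\qquad g^-=\frac{a(b-1)}{N-1}.$$
The last inclusion in (S1) gives two lower bounds for $\mu(B_{\mathsf y})$. We average them with weights $(m-k)/m$ and $k/m$, where $k\in\{0,b,m\}$ will be chosen later. By the induction hypothesis,
$$\mu(B)\ge\Psi(v,g)+E(k,d)/N-\eta-\bar P,$$
where
$$E(k,d)=n\Psi(v+m'd/n',g^+)+(m-k)\Psi(v-d,g^+)+k\Psi(v,g^-)-N\Psi(v,g).$$
Here $\bar P$ is the average of the three new values of $(\Lambda/\varepsilon)^\delta$, with weights $n/N$, $(m-k)/N$ and $k/N$.

The three new values of $\Lambda$ are
$$\frac an+\frac b{m+1},\qquad\frac a{n+1}+\frac bm,\qquad\frac a{n+1}+\frac{b-1}m.$$
Their weighted average is $\Lambda+(\Lambda-k/m)/N$. Concavity of $x\mapsto x^\delta$ gives
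$$N\{\bar P-(\Lambda/\varepsilon)^\delta\}\le\delta\,(\Lambda/\varepsilon)^\delta\,\frac{\Lambda-k/m}{\Lambda}.$$
For $k=0$, the right side is at most $\delta$. For $k\ge b$, it is at most $\delta a(m+1)/\{b(n+1)\}\le2\delta\rho$. By the choice of $\delta$, it suffices to show that for each $d$,
$$E(0,d)\ge c_0/4\qquad\text{or}\qquad\max\{E(b,d),E(m,d)\}\ge c_0\rho/4. \tag{S6}$$

**Step 3: expansions.** For small $\varepsilon$, there is a unique $d_0>0$ with $\Psi(v-d_0,g^+)=\Psi(v,g^-)$. Since $g^+-g^-=a/(N-1)=o(1)$, the mean value theorem gives
$$d_0=\frac aN\,\frac{\Psi_g}{\Psi_v}\{1+o(1)\}.$$
Both $d_0$ and $m'd_0/n'$ are $o(1)$. For $0\le d\le d_0$, define
$$S(d)=n\{\Psi(v+m'd/n',g^+)-\Psi(v,g^+)\}+m'\{\Psi(v-d,g^+)-\Psi(v,g^+)\}.$$

Expand $S(d_0)$ to second order about $(v,g^+)$. The first-order coefficient is exactly $nm'/n'-m'=am'/n'$. The second-order coefficient is $n(m'/n')^2+m'=(mN/n)\{1+o(1)\}$. Using (S3) and the identity $ma^2/(nN)=\rho g$, we obtain
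$$S(d_0)=\frac mn\,d_0\Big[a\Psi_v\{1+o(1)\}+\tfrac12Nd_0\Psi_{vv}\{1+o(1)\}\Big]=\rho\,g\Psi_g\{1-\gamma^2/4+o(1)\}.$$
The function $S$ is concave and $S(0)=0$. Hence, for small $\varepsilon$,
$$S(d)\ge(d/d_0)\,\rho\,\{c_0-o(1)\}\ge0\qquad(0\le d\le d_0). \tag{S7}$$

Also, $N(g^+-g)=b(g^+-g^-)=g^+$, so Taylor's theorem gives
$$\begin{aligned}U_1&:=N\{\Psi(v,g^+)-\Psi(v,g)\}=g\Psi_g+O(1/b),\\ U_2&:=b\{\Psi(v,g^+)-\Psi(v,g^-)\}=g\Psi_g+O(1/b).\end{aligned} \tag{S8}$$
By (S5), these error terms are both $o(1)$ and $o(\rho)$.

**Step 4: the choice of $k$.**

*Case I: $d\le d_0/2$.* Concavity gives $b\{\Psi(v,g^+)-\Psi(v-d,g^+)\}\le U_2/2$. By (S7) and (S8),
$$E(0,d)\ge S(d)+U_1-U_2/2\ge c_0/2-o(1).$$

*Case II: $d_0/2<d\le d_0$.* Here (S7) and (S8) give
$$E(b,d)=S(d)+U_1-U_2\ge\rho\{c_0/2-o(1)\}.$$

*Case III: $d>d_0$.* Since $\Psi$ increases with $v$, we have $E(m,d)\ge E(m,d_0)=E(b,d_0)$. The bound of Case II applies to the last quantity.

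Thus (S6) holds once $\varepsilon$ is small enough in terms of $\gamma$ and $\eta$. This completes the induction. ∎

## S2 Proofs of results in Section 3.3

### S2.1 Proof of Theorem 3.7

By passing to subsequences, we may assume that $g\to g_\infty\in(0,\infty]$. Write $z=-\Phi^{-1}(\alpha)$.

**Upper bound on $\alpha^*$.** If $g_\infty<\infty$, apply Theorem 3.2 to an optimal test, and let $\eta\to0$ and $\gamma\to2$. This gives
$$\limsup\alpha^*\le\Phi(-z-2g_\infty^{1/2}).$$
If $g_\infty=\infty$, Theorem 3.1 with $\theta=g^{-1/2}$ gives $\log(1/\alpha^*)\ge2g-O(g^{1/2})$. Recall that $-\Phi^{-1}(v)\sim\{2\log(1/v)\}^{1/2}$ as $v\to0$. In both cases, the loss is at least $\{2-o(1)\}g^{1/2}$.

**Construction.** Put $\tau=t/(s+t)$ and $\omega=(s+t)/g^{1/2}$. Then $\omega\to0$ and
$$\omega^2=\frac1{\tau n}+\frac1{(1-\tau)n}+\frac1{\tau m}+\frac1{(1-\tau)m},\qquad\frac a{(1-\tau)n}=\frac b{\tau m}=s+t. \tag{S9}$$
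Fix $x>z$, and define $\tau_1$ by $\operatorname{logit}\tau_1=\operatorname{logit}\tau+x\omega$. Let $i=\lceil\tau_1n\rceil$ and $j=\lceil\tau m\rceil$. By (S9), eventually $i\le n'$ and $j>b$.

Take the null distribution to be uniform on $(0,1)$, with data missing completely at random. Define
$$L=\operatorname{logit}X_{(i)}-\operatorname{logit}Y_{(j)},\qquad L'=\operatorname{logit}X'_{(i)}-\operatorname{logit}Y'_{(j-b)}.$$
Uniform order statistics have beta distributions. Hence each of $L$ and $L'$ is distributed as
$$\log\Gamma_1-\log\Gamma_2-\log\Gamma_3+\log\Gamma_4$$
for independent gamma variables. The shapes are $(i,\,n+1-i,\,j,\,m+1-j)$ for $L$ and $(i,\,n+1-i-a,\,j-b,\,m+1-j)$ for $L'$. Both lists are asymptotic to $(\tau n,(1-\tau)n,\tau m,(1-\tau)m)$, whose entries are at least $\omega^{-2}$.

The digamma function satisfies $\psi(u)=\log u+O(1/u)$ and $\psi'(u)\sim1/u$ as $u\to\infty$. The first relation and (S9) give
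$$\mathrm EL=\omega\{x+o(1)\},\qquad \mathrm EL'=\omega\big[x+\{2+o(1)\}g^{1/2}\big].$$
The second shows that, for $V=L$ or $V=L'$,
$$\log\mathrm E\exp\{r(V-\mathrm EV)\}=\tfrac12r^2\omega^2\{1+o(1)\}\qquad\text{whenever }r=o(\omega^{-2}). \tag{S10}$$
In particular, $(V-\mathrm EV)/\omega$ is asymptotically standard normal. Thus $\mathrm{pr}(L<0)\to\Phi(-x)<\alpha$, and (1) eventually holds.

The actual size of $A_{ij}$ is $\mathrm{pr}(L'<0)$. If $g_\infty<\infty$, it tends to $\Phi(-x-2g_\infty^{1/2})$, and $x$ may be taken arbitrarily close to $z$.

If $g_\infty=\infty$, put $Z=(L'-\mathrm EL')/(\omega g^{1/2})$. Since $\omega g^{1/2}=s+t\to0$, (S10) gives $g^{-1}\log\mathrm Ee^{grZ}\to r^2/2$ for every real $r$. By the Gärtner–Ellis theorem (Dembo and Zeitouni, 1998, Theorem 2.3.6), this implies
$$g^{-1}\log\mathrm{pr}(Z<-w)\to-w^2/2\qquad(w>0).$$
The event $\{L'<0\}$ is $\{Z<-2+o(1)\}$, so its probability is $\exp[-\{2+o(1)\}g]$. The loss is therefore $\{2+o(1)\}g^{1/2}$.

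Finally, replacing $i$ by the smallest integer satisfying (1) preserves validity and can only increase the actual size. ∎

### S2.2 Proof of Theorem 3.9

Write $I_*=\min_\tau I(T^\tau)$.

**Construction.** Fix $\tau\in(t,1-s)$, and take $i=\lceil\tau n+N^{2/3}\rceil$ and $j=\lceil\tau m\rceil$. Uniform order statistics have variance $O(1/N)$, so the probability in (1) tends to zero.

The test $A_{ij}$ contains every word whose first $k=i+j-b-1$ letters include exactly $i$ letters $\mathsf x$. By Stirling's formula,
$$\mu(A_{ij})\ge\binom ki\binom{N'-k}{n'-i}\Big/\binom{N'}{n'}=\exp\{-NI(T^\tau)+o(N)\}.$$
Continuity in $\tau$ gives $\limsup\{-N^{-1}\log\alpha^*\}\le I_*$, using quantile tests alone.

**Converse.** Let $A$ be a nonempty valid test, and let $U=U_1\cdots U_{N'}$ be uniform on $A$. Put
$$P_k=\mathrm{pr}(U_k=\mathsf x\mid U_1,\dots,U_{k-1}),\qquad J_k=1\{P_k>\pi\},$$
and define the table
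$$T_N=\frac1N\sum_{k=1}^{N'}\mathrm E\begin{pmatrix}P_kJ_k&P_k(1-J_k)\\(1-P_k)J_k&(1-P_k)(1-J_k)\end{pmatrix}.$$
Its row sums are $n'/N$ and $m'/N$.

The chain rule for entropy gives $\log|A|=\sum_k\mathrm EH(P_k)$, while $\log|\mathcal W(n',m')|=N'H(n'/N')+o(N)$. Applying Jensen's inequality separately to the terms with $J_k=1$ and those with $J_k=0$, we obtain
$$-N^{-1}\log\mu(A)\ge I(T_N)-o(1). \tag{S11}$$

Pass to a subsequence along which $T_N\to T$. We claim that
$$\ell(T):=T_{11}/\pi+T_{22}/(1-\pi)\ge1. \tag{S12}$$

To prove this, we extract $U$ from an infinite sequence of independent letters, each equal to $\mathsf x$ with probability $\pi$. Given $U_1,\dots,U_{k-1}$, let
$$M_k=\max\{P_k/\pi,\ (1-P_k)/(1-\pi)\}.$$
Read letters until one is accepted. An $\mathsf x$ is accepted with probability $P_k/(\pi M_k)$, and a $\mathsf y$ with probability $(1-P_k)/\{(1-\pi)M_k\}$. The accepted letter has the conditional law of $U_k$, and the conditional expected number of letters read is $M_k$. The expected total number read is therefore $N\ell(T_N)$.

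Suppose that $\ell(T)<\beta<1$. By Markov's inequality, the first $\lfloor\beta N\rfloor$ letters contain a member of $A$ with probability bounded away from zero. Given their letter counts, they form a uniform word. With probability tending to one, these counts are $\beta n+o(N)$ and $\beta m+o(N)$.

Hence there are $n_1=\beta n+o(N)$ and $m_1=\beta m+o(N)$ such that the set $A_1\subseteq\mathcal W(n_1,m_1)$ of words containing a member of $A$ has measure bounded away from zero. Now $A_1^{\,n-n_1,\,m-m_1}\subseteq A^{a,b}$ and $(n-n_1)(m-m_1)/N\to\infty$. By (2), $\mu(A^{a,b})\to1$. This contradicts validity and proves (S12).

Let $\bar T$ be the table with entries $T_{k+}T_{+l}/T_{++}$. It has the same margins as $T$, and $I(\bar T)=0$. Moreover $\ell(\bar T)$ is a convex combination of $1-s$ and $1-t$, so $\ell(\bar T)<1$. Some table on the segment from $\bar T$ to $T$ therefore has $\ell=1$.

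The row sums of this table are $\pi(1-s)$ and $(1-\pi)(1-t)$, so it equals $T^\tau$ for some $\tau\in[t,1-s]$. Since $I$ is convex on tables with fixed margins, $I(T)\ge I(T^\tau)\ge I_*$. This holds for every subsequential limit $T$, and (S11) completes the proof. ∎

## S3 Proofs of results in Section 4

### S3.1 Proof of Proposition 4.1

Identify the word $\mathsf x^{e_0}\mathsf y\,\mathsf x^{e_1}\mathsf y\cdots\mathsf y\,\mathsf x^{e_m}$ with the monomial $z_0^{e_0}\cdots z_m^{e_m}$. Inserting an $\mathsf x$ corresponds to multiplying by a variable, and the lexicographic orders correspond.

Macaulay's theorem concerns sets of a given number of monomials of degree $r$. It states that the initial lexicographic segment has the fewest multiples of degree $r+1$, and that these multiples again form an initial segment. Applying it $a$ times proves the first claim.

Now let $A$ consist of the words beginning with $\mathsf x^k$. Then $A^{a,0}$ also consists of the words beginning with $\mathsf x^k$, so $\mu(A^{a,0})=\binom nk/\binom Nk=\alpha$. A longer initial segment contains a word with $e_0<k$. Appending $\mathsf x^a$ to that word gives a word outside $A^{a,0}$, so the longer segment is not valid. Hence $\alpha^*(\alpha)=\mu(A)=\binom{n'}k/\binom{N'}k$. ∎

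### S3.2 Proof of Proposition 4.2

For an increasing vector $z\in\mathbb R^{N'}$, let $A(z)\subseteq\mathcal W(n',m')$ be the set of labellings of $z$ that the test rejects. The map $z\mapsto A(z)$ is Borel and takes finitely many values. By the Lebesgue density theorem, almost every $z$ is a density point of its own level set.

Choose points independently and uniformly from the intervals $(k,k+1/2)$, for $k=1,2,\dots$. Almost surely, every increasing $N'$-tuple of these points is such a density point. Fix a realisation with this property. By Ramsey's theorem, there is an infinite subsequence on whose $N'$-tuples $A(z)$ takes a single value $A$.

Let $F$ be uniform on the union of $K$ intervals of length $h<1/2$, centred at the first $K$ points of this subsequence. With probability at least $1-N^2/K$, the $N$ observations fall in different intervals. Given these intervals, every ordered $N'$-subset is uniform on a cube of side $h$ centred at a density point of $\{z:A(z)=A\}$.

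Taking $K$ large and then $h$ small, we find that with probability at least $1-\varepsilon$ the given test agrees with the rank test $A$, whichever values are removed. Validity therefore gives $\mu(A^{a,b})\le\alpha+\varepsilon$. Since $A$ does not depend on $\varepsilon$, it is valid at level $\alpha$. Under $F$, with data missing completely at random, the given test rejects with probability at most $\mu(A)+\varepsilon\le\alpha^*(\alpha)+\varepsilon$. ∎
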